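\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\newcommand{\Th}{\Theta}
\newcommand{\tTh}{\tilde\Theta}
\newcommand{\tf}{\tilde f}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sP}{\mathsf{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
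\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Mean-Field Stochastic Linear-Quadratic Optimal Control Problems: Universality of the Initial Singularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Weak closed-loop optimal strategies of mean-field stochastic linear-quadratic problems may be singular at the initial time, and they are obtained by a perturbation method that comes with no rate. We show that there is no general bound on the singularity and no general rate, even for uniquely open-loop solvable problems with constant coefficients, controlled diffusion, and a terminal variance as the cost. In one fixed dimension, an entry common to all optimal gains can be made to follow any continuous function on $(0,1]$ within any positive continuous tolerance. In the same dimension, the perturbed optimal controls started at time $0$ can converge more slowly than any prescribed rate. We also construct a problem with rational coefficients, possibly of another dimension, for which the energy of one component of the optimal control is a noncomputable real number and the perturbation method has no computable rate.

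\medskip
\noindent{\bf Keywords.}
mean-field linear-quadratic control, weak closed-loop strategy, constant coefficients, perturbation method, arbitrarily slow convergence, noncomputability.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49N10, 49N35, 03D78.

\section{Introduction}

Fix a one-dimensional standard Brownian motion $W$ on a complete probability space, and let $\{\cF_t\}_{t\ge0}$ be the augmented filtration that it generates. An {\it initial pair} $(t,\xi)$ consists of a time $t\in[0,1)$ and a square-integrable, $\cF_t$-measurable random vector $\xi$ in $\R^n$. In particular, $\xi$ is deterministic when $t=0$. We study the state equation
\begin{equation}\label{state}
dX=(AX+Bu)\,ds+(CX+\bar C\,\E[X]+Du)\,dW,\quad s\in[t,1],\qquad X(t)=\xi,
\end{equation}
with the cost functional
\begin{equation}\label{cost}
J(t,\xi;u)=\E\big|H\big(X(1)-\E[X(1)]\big)\big|^2 .
\end{equation}
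The six matrices $A,B,C,\bar C,D,H$ are {\it constant}. The control $u$ ranges over the space $\cU[t,1]$ of progressively measurable $\R^m$-valued processes with
$$\|u\|_t^2:=\E\int_t^1|u(s)|^2ds<\infty .$$

{\bf Problem (MF-SLQ).} Given an initial pair $(t,\xi)$, minimize $J(t,\xi;\cdot)$ over $\cU[t,1]$.

\medskip
These problems form a small subclass of the mean-field linear-quadratic (LQ, for short) problems, since they have no running cost, no nonhomogeneous term and no time dependence. An example in this subclass is therefore also an example for the general theory.

That theory begins with Yong \cite{Y}. Open-loop and closed-loop solvability were characterized by Sun \cite{S} and by Li, Sun and Yong \cite{LSY}, following the treatment of the classical case in \cite{SLY}. Weak closed-loop strategies, whose gains need not be square-integrable, are due to Wang, Sun and Yong \cite{WSY}, and were carried over to mean-field problems by Sun and Wang \cite{SW}. The method of \cite{SW} adds $\e\|u\|_t^2$ to the cost. The perturbed problem has an optimal feedback, which for \eqref{state}--\eqref{cost} reads
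\begin{equation}\label{ue}
u_\e=\Th_\e\big(X_\e-\E[X_\e]\big)+\tTh_\e\,\E[X_\e].
\end{equation}
For an open-loop solvable problem, \cite[Theorem 3.1]{SW} shows that $u_\e$ converges strongly to an optimal control. Propositions 4.3 and 4.4 there state that $\tTh_\e$ converges in $L^2(0,T')$ and that $\Th_\e$ converges in $L^2(t,T')$, for $0<t<T'<1$. No rate is given. The same is true of the recent strong convergence theorem of Zhang, Yang and Meng \cite{ZYM} for classical problems with random coefficients.

The statement about $\Th_\e$ omits the time $0$, because $\cF_0$ supplies no centered initial state with which to test this gain. The following example shows that constant coefficients can produce a violent singularity there.

\begin{example}\label{ex1}
Write $\mathring X=X-\E[X]$, and consider
\begin{align*}
dX_1&=u_1ds, & dX_2&=\mathring X_1dW, & dX_3&=u_2ds+u_1dW,\\
dX_4&=u_2dW, & dX_5&=X_4ds, & dX_6&=2X_5ds+\mathring X_3dW,
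\end{align*}
$$J=\Var\big[X_3(1)-X_2(1)\big]+\Var\big[X_6(1)-2X_5(1)+X_4(1)\big].$$
For $t=0$ the zero control is optimal. Let $t>0$ and $\xi=(\xi_1,0,\dots,0)^\top$. Since
$$d(X_6-2sX_5+s^2X_4)=(\mathring X_3+s^2u_2)\,dW,$$
the second variance vanishes exactly when $u_2=-s^{-2}\mathring X_3$. In that case $\E[X_3]=0$, and $\eta=X_3-e^{1/s-1}X_2$ satisfies
$$d\eta=-s^{-2}\eta\,ds+\big(u_1-e^{1/s-1}\mathring X_1\big)dW,\qquad \eta(t)=0.$$
Hence the value is $0$, and the optimal control satisfies
$$u_1(s)=e^{1/s-1}\big(X_1(s)-\E[X_1(s)]\big).$$
\end{example}

Time-varying coefficients easily produce fast blow-up and slow convergence, and Tikhonov regularization of a general ill-posed equation is known to be arbitrarily slow \cite{Sch}. Problem (MF-SLQ), however, is specified by finitely many numbers. For deterministic time-invariant systems, the classical results on cheap control \cite{OJ} and fast control \cite{Se} give power laws. This leads to two questions. {\it For constant coefficients and a fixed dimension, is there any restriction on the initial singularity of the gain? Does the perturbation method have any rate at all?} We answer both in the negative.

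\begin{enumerate}[(I)]
\item There are fixed dimensions $n,m$ with the following property. Let $f,\tf,\delta$ be continuous on $(0,1]$, with $\delta>0$ and $\tf\in L^2(0,1)$. Then some uniquely open-loop solvable Problem (MF-SLQ) of these dimensions has weak closed-loop optimal strategies, and all of them satisfy $|\Th_{22}-f|<\delta$ and $|\tTh_{11}-\tf|<\delta$ almost everywhere (Theorem \ref{main}). The condition $\tf\in L^2$ cannot be dropped (Remark \ref{necessary}).
\item In the same dimensions, the convergence of $u_\e$ at an initial pair with $t=0$ can be slower than any prescribed rate. The optimal control can also fail to be in $L^p$ for every $p>2$ (Corollary \ref{slow}).
\item There is a uniquely open-loop solvable problem with rational matrices for which, at an initial pair with $t=0$, the controls $u_\e$ converge at no computable rate. No algorithm approximates its optimal control in $L^2$ with guaranteed accuracy (Theorem \ref{rational}).
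\end{enumerate}
We know of no earlier lower bounds of this kind for time-invariant stochastic LQ problems. Our examples concern the initial time only: they are closed-loop solvable on every $[t,1]$ with $t>0$. They use control in the diffusion, they are tuned to the horizon, and their dimensions are large and have not been optimized.

The starting point is the observation of Chen, Li and Zhou \cite{CLZ} that a control in the diffusion is penalized through the terminal cost. We use it to assemble time-invariant systems that multiply a process by a time-varying function, in the spirit of Shannon's differential analyzer \cite{Sh}. The main difficulty is solvability at $t=0$, which requires finite energy for all the auxiliary controls. We obtain it by attenuating a signal, processing it and amplifying it again, with an attenuator of fixed size that is arbitrarily flat at $0$ and has bounded energy.

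Several other ideas are borrowed. Fast growth from nearly resonant frequencies goes back to \cite{BBV,Ba}. Universal differential equations were constructed by Boshernitzan \cite{Bo} and by Bournez and Pouly \cite{BP}, and we follow the plan of \cite{BP}, which combines a fast function with the tracking of slowly varying ones. Their theorem does not apply directly, because our constructions solve only linear differential equations. The link between such equations and elementary recursive functions appears in \cite{CMC}, and our noncomputable number is of Specker's type \cite{Sp}.

Section 2 fixes the definitions and recalls the Riccati theory. Section 3 constructs the multiplying systems and estimates their energy. Section 4 proves (I) and (II), and Section 5 presents the example in (III).

\section{Preliminaries}

We write $|\cdot|$ for the Frobenius norm, $\Id$ for an identity matrix and $e_i$ for the coordinate vectors. The notation $\|\varphi\|_t$ and $\mathring\varphi=\varphi-\E[\varphi]$ is used for processes of any dimension. A generic constant $c$ is independent of $t$, of $\e$ and of the processes involved. The symbol $\asymp_t$ denotes a two-sided bound whose positive constants may depend on $t$.

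\begin{definition}
(i) Problem (MF-SLQ) is {\it uniquely open-loop solvable} if $J(t,\xi;\cdot)$ has exactly one minimizer for every initial pair $(t,\xi)$.

(ii) Let $\Th,\tTh$ be deterministic $\R^{m\times n}$-valued functions and $v$ a progressively measurable process, all square-integrable on compact subintervals of $(t,1)$. The triple $(\Th,\tTh,v)$ is a {\it weak closed-loop optimal strategy on $(t,1)$} if, for every $\xi$, equation \eqref{state} together with
$$u=\Th\mathring X+\tTh\,\E[X]+v$$
has a solution for which $u$ belongs to $\cU[t,1]$ and minimizes $J(t,\xi;\cdot)$.
\end{definition}

Part (ii) is the equivalent form of \cite[Definition 2.4]{SW} stated after that definition, with $\tTh=\Th+\bar\Th$ in the notation used there.

\begin{remark}\label{necessary}
For a weak closed-loop optimal strategy on $(0,1)$, the gain $\tTh$ is square-integrable near $0$. Indeed, let the $i$th column of $\Phi(s)$ be the difference of the mean states for $\xi=e_i$ and $\xi=0$. Then $\Phi$ is continuous, $\Phi(0)=\Id$, and $\tTh\Phi\in L^2(0,1)$. This argument, taken from \cite{WSY,SW}, applies to the whole gain of a classical strategy $u=\Th X+v$. So the failure of square-integrability at $0$ is specific to mean-field strategies.
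\end{remark}

\begin{remark}
We do not use the general convergence statements for the gains in \cite{SW}, and verify them directly for our problems. They need care when the coefficients vary with time. In the open-loop solvable example of \cite[Section 6.3]{ZYM}, every optimal state started before a certain interior time must vanish at that time, which a locally square-integrable gain cannot achieve.
\end{remark}

Part (i) of the next theorem is from \cite{SLY}; see also \cite[Theorem 2.7]{WSY}. Part (ii) is from \cite{Y,S}; see also \cite[Theorem 2.5]{SW}.

\begin{theorem}\label{known}
{\rm(i)} Let $\e\ge0$ and $t\in[0,1)$. Consider $dY=(AY+Bu)ds+(CY+Du)dW$ with the cost $\E|HY(1)|^2+\e\|u\|_t^2$. Suppose that, for $Y(t)=0$, this cost is at least $\lambda\|u\|_t^2$ for some $\lambda>0$ and all $u$. Then the equation
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P_\e+P_\e A+A^\top P_\e+C^\top P_\e C-\Th_\e^\top\Sigma_\e\Th_\e=0,\qquad P_\e(1)=H^\top H,\\
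&\Sigma_\e=\e\,\Id+D^\top P_\e D,\qquad \Th_\e=-\Sigma_\e^{-1}(B^\top P_\e+D^\top P_\e C)
\end{aligned}\right.
\end{equation}
has a unique solution on $[t,1]$ with $\Sigma_\e$ uniformly positive definite. The minimal cost from $Y(s)=y$ is $y^\top P_\e(s)y$.

{\rm(ii)} Let $\e>0$ and $\hat C=C+\bar C$. Then the equation
\begin{equation}\label{ric2}
\left\{\begin{aligned}
&\dot\Pi_\e+\Pi_\e A+A^\top\Pi_\e+\hat C^\top P_\e\hat C-\tTh_\e^\top\Sigma_\e\tTh_\e=0,\qquad \Pi_\e(1)=0,\\
&\tTh_\e=-\Sigma_\e^{-1}(B^\top\Pi_\e+D^\top P_\e\hat C)
\end{aligned}\right.
\end{equation}
has a unique solution on $[0,1]$, and \eqref{ue} is the unique minimizer of $J(t,\xi;u)+\e\|u\|_t^2$.
\end{theorem}

Finally, let $\cH_j$ be the $j$th Wiener chaos \cite[Section 1.1]{Nu}. These closed subspaces are mutually orthogonal, they span the square-integrable functionals of $W$, and $\cH_0=\R$. It\^o integration maps $\cH_j$-valued integrands into $\cH_{j+1}$. Projection onto $\cH_j$ preserves $\cF_t$-measurability. We apply these notions to vectors componentwise.

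\section{A Realization Approach to Time-Varying Gains}

A {\it circuit} is a system with constant matrices of the form
\begin{equation}\label{circ}
dY=(\sA Y+\sB u)\,ds+(\sC Y+\sD u+\sN z)\,dW,\quad Y(t)=0,\qquad w=\sL u+\sM z,
\end{equation}
together with a {\it penalty} $\E|\sH Y(1)|^2$. The control $u$ and the {\it input} $z$ are square-integrable progressively measurable processes, and $w$ is the {\it output}. The state and the control may have dimension zero.

\begin{definition}\label{realize}
A circuit {\it realizes} a continuous matrix function $F$ on $(0,1]$ if there are continuous matrix functions $K,k$ on $(0,1]$, called its {\it gains}, such that
\begin{equation}\label{alg}
\sL K=0,\qquad \sL k+\sM=F,\qquad \sB k=0,
\end{equation}
and such that, for every $t\in(0,1)$ and all $u,z$,
\begin{equation}\label{two}
\E|\sH Y(1)|^2\asymp_t\|\rho\|_t^2,\qquad\text{where }\rho:=u-KY-kz .
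\end{equation}
\end{definition}

We call $\rho$ the {\it residual}. By \eqref{alg}, the output always equals $Fz+\sL\rho$. For $t>0$, the unique pair $(Y,u)$ with $\rho=0$ is called the {\it response} to $z$. It has zero penalty and output $Fz$. It is linear in $z$, and it vanishes on $[t,t']$ if $z$ does.

\begin{proposition}\label{rules}
The following functions are realized by circuits, provided that $F_1,F_2,F,\Lambda$ are:
\begin{enumerate}
\item[\rm(R0)] every constant matrix;
\item[\rm(R1)] the block diagonal matrix $\diag(F_1,F_2)$;
\item[\rm(R2)] the product $F_2F_1$;
\item[\rm(R3)] the inverse $F^{-1}$, if $F(s)$ is invertible for all $s\in(0,1]$;
\item[\rm(R4)] the column $G=Z_2/Z_1$, if $Z=(Z_1,Z_2):(0,1]\to\R\times\R^d$ solves $\dot Z=\Lambda Z$ and $Z_1$ has no zero.
\end{enumerate}
\end{proposition}

\begin{proof}
For (R0), take no state and no control, and let $\sM$ be the given matrix. For (R1), run the two circuits side by side and add their penalties.

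For (R2), use the output $F_1z+\sL_1\rho_1$ of the first circuit as the input of the second, and add the penalties. Take the gains $\diag(K_1,K_2)$ and $\binom{k_1}{k_2F_1}$. Then \eqref{alg} holds. The new residual is $(\rho_1,\rho_2+k_2\sL_1\rho_1)$, where $\rho_2$ is the residual of the second circuit for its actual input. Its norm on $[t,1]$ is equivalent to that of $(\rho_1,\rho_2)$, which gives \eqref{two}.

For (R3), introduce a new control $w$ and use it as the input of the circuit for $F$, so that $\rho=u-KY-kw$. Add the state
$$dY_0=(\sL u+\sM w-z)\,dW$$
and the penalty $\E|Y_0(1)|^2$, and let $w$ be the output. With $\rho'=w-F^{-1}z$, the total penalty is
$$\E|\sH Y(1)|^2+\|F\rho'+\sL\rho\|_t^2\asymp_t\|\rho\|_t^2+\|\rho'\|_t^2\asymp_t\|\rho+k\rho'\|_t^2+\|\rho'\|_t^2 .$$
This is \eqref{two} for the gains defined by
$$u=KY+kF^{-1}z,\qquad w=F^{-1}z .$$
These gains satisfy \eqref{alg}, because $w$ does not enter the drift. In the response, $Y_0=0$ and $(Y,u)$ is the response of the old circuit to $F^{-1}z$.

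For (R4), the input $z$ is scalar. Introduce a new control $w\in\R^d$ and a new state $V=(V_1,V_2)\in\R\times\R^d$. Use $V$ as the input of the circuit for $\Lambda$, so that $\rho=u-KY-kV$, and set
$$dV=(\sL u+\sM V)\,ds+\binom zw dW=(\Lambda V+\sL\rho)\,ds+\binom zw dW .$$
Add the penalty $\E|V_2(1)-G(1)V_1(1)|^2$, and let $w$ be the output. Put $U=(-G,\Id)$ and $\Gamma=\Lambda_{22}-G\Lambda_{12}$. From
$$\dot G=\Lambda_{21}+\Lambda_{22}G-G\Lambda_{11}-G\Lambda_{12}G$$
we get $\dot U+U\Lambda=\Gamma U$. Thus $\eta=UV$ and $\rho'=w-Gz$ satisfy
$$d\eta=(\Gamma\eta+U\sL\rho)\,ds+\rho'\,dW,\qquad \eta(t)=0 .$$
If $\dot\Psi=\Gamma\Psi$ and $\Psi(1)=\Id$, then
$$\eta(1)=\int_t^1\Psi^{-1}U\sL\rho\,ds+\int_t^1\Psi^{-1}\rho'\,dW .$$
By the It\^o isometry, $\|\rho\|_t^2+\E|\eta(1)|^2\asymp_t\|\rho\|_t^2+\|\rho'\|_t^2$. This is \eqref{two} for the gains defined by
$$u=KY+kV,\qquad w=Gz .$$
Here only $w$ depends directly on $z$, and $w$ does not enter the drift, so \eqref{alg} holds. In the response,
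\begin{equation}\label{V}
V(s)=Z(s)\int_t^s\frac{z(\sigma)}{Z_1(\sigma)}\,dW(\sigma),
\end{equation}
and $(Y,u)$ is the response of the circuit for $\Lambda$ to $V$.
\end{proof}

A function is {\it realizable} if it is obtained by finitely many applications of (R0)--(R4). Its circuit will always be one produced by the above proof. The tree of rules used, together with the sizes of the matrices, is called the {\it scheme}. The dimensions of the circuit depend only on the scheme. Its matrices are rational if the constants in (R0) and the vectors $G(1)$ in (R4) are rational.

\begin{lemma}\label{closure}
A matrix function is realizable if its entries are. Sums and products of realizable scalar functions are realizable, and so are reciprocals of those without zeros. If $\dot\varphi$ is a realizable scalar function, then $\varphi$, $e^\varphi$, $\cos\varphi$ and $\sin\varphi$ are realizable. In each case the new scheme depends only on the old ones.
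\end{lemma}

\begin{proof}
A sum, or a matrix with given entries, is a diagonal matrix multiplied on both sides by constant matrices. Products and reciprocals are given by (R2) and (R3). The vectors $(1,\varphi)$, $(1,e^\varphi)$ and $(1,\cos\varphi,\sin\varphi)$ solve linear systems whose entries are $0$ or $\pm\dot\varphi$, so (R4) applies.
\end{proof}

The next lemma will allow us to distinguish one state coordinate from all the others.

\begin{lemma}\label{chaos}
Suppose that {\rm(R4)} is used at most $q$ times in the scheme of a circuit. If the input is $\cH_j$-valued, then the state of the response takes values in $\cH_{j+1}\oplus\dots\oplus\cH_{j+q}$.
\end{lemma}

\begin{proof}
Use induction on the scheme. In (R1)--(R3), each subcircuit receives $z$ multiplied by a deterministic matrix function, and the state $Y_0$ is zero. In (R4), the process $V$ is $\cH_{j+1}$-valued by \eqref{V}, and it is the input of the subcircuit.
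\end{proof}

We turn to estimates that are uniform as $t\downarrow0$. A {\it majorant} for a circuit is a continuous nonincreasing function $a$ on $(0,1]$ with $a\ge1+|K|+|k|$. Every pair of continuous gains has one. The associated {\it weight} is
\begin{equation}\label{weight}
\nu(s)=s^{-1}\exp\big(a(s/2)^3\big).
\end{equation}

\begin{lemma}\label{weighted}
The responses of any circuit as in Definition \ref{realize} satisfy $\|u\|_t\le c\|\nu z\|_t$ for all $t\in(0,1)$.
\end{lemma}

\begin{proof}
Write $z=\sum_{j\ge1}z_j$, with $z_j$ supported in $(2^{-j},2^{1-j}]$. The response $u_j$ to $z_j$ vanishes before $2^{-j}$. After that time the coefficients of its state equation are bounded by $ca_j$, where $a_j=a(2^{-j})$. By It\^o's formula and Gronwall's inequality,
$$\|u_j\|_t\le e^{ca_j^2}\|z_j\|_t\le c'e^{a_j^3}\|z_j\|_t\le c'\,2^{1-j}\|\nu z\|_t .$$
Now sum over $j$.
\end{proof}

Call a circuit {\it bounded} if its responses satisfy $\|u\|_t\le c\|z\|_t$ for all $t\in(0,1)$. Then $\|Fz\|_t\le c\|z\|_t$ as well, so $F$ is bounded. Rules (R0)--(R2) preserve boundedness. Hence the set $\mathscr B$ of scalar functions that are realizable with a bounded circuit is an algebra. If $r\in\mathscr B$ is positive, the responses of the circuit for $1/r$ satisfy
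\begin{equation}\label{inv}
\|u\|_t\le c\|z/r\|_t ,
\end{equation}
because the new control in (R3) is $z/r$, and this is also the input of the old circuit.

\begin{lemma}\label{bounded}
{\rm(i)} The function $s\mapsto s$ belongs to $\mathscr B$.

{\rm(ii)} Let $r\in\mathscr B$ be positive, and let $r\dot y=\Lambda_0y$ with $\Lambda_0$ a constant matrix. If $y/r$ is bounded, then the components of $y$ belong to $\mathscr B$.

{\rm(iii)} Let $r>0$ and $r,\dot r\in\mathscr B$. Let $I(s)=\gamma+\int_s^1d\sigma/r(\sigma)$ with $\gamma\ge1$. Then $r/I\in\mathscr B$.
\end{lemma}

\begin{proof}
(i) Apply (R4) to $Z=(1,s)$, with a constant $\Lambda$. The only control is $w=sz$.

(ii) Apply (R4) to $Z=(1,y)$, with $\Lambda=\diag(0,\Lambda_0)\diag(0,1/r,\dots,1/r)$. By \eqref{V}, $V_2/r=(y/r)\int_t^sz\,dW$, so $\|V_2/r\|_t\le c\|z\|_t$. By \eqref{inv}, the controls in the circuit for $\Lambda$ obey the same bound. The remaining control is $yz$, and $y$ is bounded.

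(iii) The vector $Z=(rI,r)$ solves $\dot Z=\Lambda Z$ with
$$\Lambda=\begin{pmatrix}\dot r&-1\\0&\dot r\end{pmatrix}\begin{pmatrix}1/r&0\\0&1/r\end{pmatrix}.$$
So (R4) gives a circuit for $1/I$. Precede it by the bounded circuit for $r$. Its input is then $rz$, and \eqref{V} becomes
$$\frac{V(s)}{r(s)}=\binom{I(s)}1\int_t^s\frac{z(\sigma)}{I(\sigma)}\,dW(\sigma).$$
Since $1\le I(s)\le I(\sigma)$ for $\sigma\le s$, we obtain $\|V/r\|_t^2\le2\|z\|_t^2$. By \eqref{inv} and the assumption $\dot r\in\mathscr B$, the controls in the circuit for $\Lambda$ have norm at most $c\|V/r\|_t$. The remaining control is $rz/I$, and $r/I$ is bounded.
\end{proof}

For $\alpha\in\R$ let $\phi_\alpha(x)=2+\cos\pi x+\cos\pi\alpha x$. This function is positive when $\alpha$ is irrational. For irrational $\alpha,\beta$ and for $\gamma\ge1$, set
\begin{equation}\label{fast}
r(s)=s^3\phi_\alpha(\log s)\phi_\beta(\log s),\qquad I(s)=\gamma+\int_s^1\frac{d\sigma}{r(\sigma)} .
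\end{equation}
The next lemma is a variant of the constructions in \cite{BBV,Ba,BP}.

\begin{lemma}\label{growth}
For every continuous $h$ on $(0,1]$, the parameters in \eqref{fast} can be chosen so that $I>h$ on $(0,1]$.
\end{lemma}

\begin{proof}
For $x\ge0$ put $\Phi_\alpha(x)=\int_0^xdy/\phi_\alpha(y)\in[0,\infty]$ and $\bar h(x)=4\max_{[e^{-x},1]}|h|$. Since $\phi_\alpha,\phi_\beta$ are even and at most $4$,
$$4I(e^{-x})\ge\max\{\Phi_\alpha(x),\Phi_\beta(x)\}.$$
If $p,q$ are odd positive integers, then $\phi_{p/q}$ has a double zero at $q$. By Fatou's lemma, $\Phi_\alpha(q)\to\infty$ as $\alpha\to p/q$. Such fractions are dense in $[1,2]$.

Enumerate the rationals. Let $\Delta_{-1}=\Delta_0=[1,2]$, and choose odd $p_1,q_1>0$ with $p_1/q_1$ interior to $\Delta_{-1}$. At stage $j\ge1$ we have $p_j/q_j$ interior to $\Delta_{j-2}$. Choose odd $p_{j+1}$ and odd $q_{j+1}>q_j$ with $p_{j+1}/q_{j+1}$ interior to $\Delta_{j-1}$. Then choose a nondegenerate compact interval $\Delta_j\subset\Delta_{j-2}$ that omits the first $j$ rationals and is so close to $p_j/q_j$ that
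$$\Phi_\alpha(q_j)>\bar h(q_{j+1}),\qquad \alpha\in\Delta_j .$$
Take $\alpha$ in all the odd-numbered intervals and $\beta$ in all the even-numbered ones. Both are irrational. For $x\in[q_j,q_{j+1}]$ we have $4I(e^{-x})>\bar h(q_{j+1})\ge\bar h(x)$. A large $\gamma$ handles $x\le q_1$.
\end{proof}

We can now prove the main result of this section. It provides the attenuators.

\begin{proposition}\label{atten}
Let $r,I$ be as in \eqref{fast}. Then $I$ is realizable and $\kappa=r/I$ belongs to $\mathscr B$, with schemes that do not depend on $\alpha,\beta,\gamma$. For every positive continuous $\nu$ on $(0,1]$, the parameters can be chosen so that $0<\kappa\le1/\nu$.
\end{proposition}

\begin{proof}
For $\lambda\in\R$, the vector $y=s\big(\cos(\lambda\log s),\sin(\lambda\log s)\big)^\top$ solves
$$s\dot y=\begin{pmatrix}1&-\lambda\\ \lambda&1\end{pmatrix}y .$$
By Lemma \ref{bounded}(i) and (ii), its components belong to $\mathscr B$. The functions $r$ and $\dot r$ are polynomials of degree at most three in $s$ and in these components, for $\lambda=\pi,\pi\alpha,\pi\beta$. Thus $r,\dot r\in\mathscr B$, and Lemmas \ref{closure} and \ref{bounded}(iii) give the first assertion. Since $r\le16$, the second follows from Lemma \ref{growth} with $h=16\nu$.
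\end{proof}

\section{Weak Closed-Loop Optimal Strategies with Prescribed Gains}

We first turn realizable functions into optimal gains. We then show that a single scheme approximates every continuous function.

\begin{definition}\label{carry}
Let $f,\tf$ be continuous on $(0,1]$. Problem (MF-SLQ) {\it carries} the pair $(f,\tf)$ if the following hold.
\begin{enumerate}[(a)]
\item The problem is uniquely open-loop solvable.
\item As $\e\downarrow0$, the gains $\Th_\e,\tTh_\e$ converge locally uniformly on $(0,1]$ to limits $\Th^*,\tTh^*$. For every $t\in[0,1)$, the triple $(\Th^*,\tTh^*,0)$ is a weak closed-loop optimal strategy on $(t,1)$. For each $\xi$, its closed-loop system has exactly one solution with control in $\cU[t,1]$.
\item For every $t\in[0,1)$, every weak closed-loop optimal strategy $(\Th,\tTh,v)$ on $(t,1)$ satisfies $\Th_{22}=f$ and $\tTh_{11}=\tf$ a.e. on $(t,1)$.
\item At the initial pair $(0,e_1)$, the optimal control $u^*$ has first component $\tf$, and $\E[u_\e]=\tTh_\e e_1$. Moreover, $|\tTh_\e|\le c\e^{-1/2}$ on $[0,1]$.
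\end{enumerate}
\end{definition}

By Jensen's inequality, (d) implies that at the pair $(0,e_1)$, for $\e>0$ and $0<\tau\le1$,
\begin{equation}\label{lower}
\|u_\e-u^*\|_0\ \ge\ \big\|(\tTh_\e)_{11}-\tf\big\|_{L^2(0,\tau)}\ \ge\ \|\tf\|_{L^2(0,\tau)}-c\sqrt{\tau/\e}.
\end{equation}

\begin{proposition}\label{assembly}
Let $f,\tf$ be realizable scalar functions with $\tf\in L^2(0,1)$. Then some Problem {\rm(MF-SLQ)} carries $(f,\tf)$, and its dimensions depend only on the schemes of $f$ and $\tf$.
\end{proposition}

\begin{proof}
{\it Step 1: Construction.}
Write $f=1^{-1}\cdot f$, using (R3) for the left factor. The output of the circuit for $f$ is then a component of its control, which we call $u_2$. Let $a$ be a common majorant for the circuits of $f$ and $\tf$, with weight $\nu$. By Proposition \ref{atten}, there is a function $\kappa$, with a fixed scheme, such that
\begin{equation}\label{kappa}
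\kappa\in\mathscr B,\qquad \kappa>0,\qquad \kappa\nu\text{ is bounded}.
\end{equation}
The rest of the proof uses only these three properties of $\kappa$.

Let $\cC_1$ be the circuit for the product $\kappa^{-1}\cdot\tf\cdot\kappa$. It realizes $\tf$, and its output is a component of its control, which we call $u_1$. In the response to $z$, its three factors receive in turn the inputs $z$, $\kappa z$ and $\tf\kappa z$. By \eqref{kappa}, Lemma \ref{weighted} and \eqref{inv}, their controls have norms at most $c\|z\|_t$, $c\|z\|_t$ and $c\|\tf z\|_t$, respectively.

Let $q$ be one more than the number of uses of (R4) in $\cC_1$. Define a circuit $\cC_2$, with scalar input $y$ and zero output, as follows. It has the states
\begin{equation}\label{chain}
d\zeta_1=y\,dW,\qquad d\zeta_i=\zeta_{i-1}dW\quad(2\le i\le q),\qquad dX_2=u_2\,ds+\zeta_q\,dW,
\end{equation}
together with the state $Y^f$ of the circuit for $f$, whose input is $X_2$. The control $u^f$ and the penalty of $\cC_2$ are those of the circuit for $f$. So $\cC_2$ satisfies Definition \ref{realize} with $F=0$ and the gains defined by $u^f=K^fY^f+k^fX_2$. In particular, $a$ is a majorant for $\cC_2$.

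Now feed a scalar input $z$ both to $\cC_1$ and to a further copy of the circuit for $\kappa$, and feed the output of this copy to $\cC_2$. By (R0)--(R2), the result $\cC$ satisfies Definition \ref{realize}. From now on, the symbols in \eqref{circ}--\eqref{two} refer to $\cC$. By Lemma \ref{weighted} for $\cC_2$ and by \eqref{kappa}, the responses of $\cC$ satisfy
\begin{equation}\label{energy}
\|u\|_t\le c\big(\|z\|_t+\|\tf z\|_t\big),\qquad u_1=\tf z,\qquad u_2=fX_2 .
\end{equation}
Order the coordinates so that $X_2$ comes first in $Y$ and $u_1,u_2$ come first in $u$. Our problem has the state $X=(X_1,Y)$ and is given by
\begin{equation}\label{problem}
dX_1=0,\qquad dY=(\sA Y+\sB u)\,ds+\big(\sC\mathring Y+\sD u+\sN\,\E[X_1]\big)dW,\qquad J=\E|\sH\mathring Y(1)|^2 .
\end{equation}
It has the form \eqref{state}--\eqref{cost}, and its dimensions depend only on the schemes.

\medskip
{\it Step 2: Positive initial times.}
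Let $t>0$ and $z=0$ in \eqref{circ}. Since $K$ is bounded on $[t,1]$, Gronwall's inequality bounds $\|u\|_t$ by a $t$-dependent multiple of $\|u-KY\|_t$. By \eqref{two}, Theorem \ref{known}(i) therefore applies to $\sA,\sB,\sC,\sD,\sH$ with $\e=0$. As $t>0$ is arbitrary, we obtain a solution $\sP\ge0$ of the corresponding equation \eqref{ric} on $(0,1]$, with $\Sigma:=\sD^\top\sP\sD>0$. Put $K^*=-\Sigma^{-1}(\sB^\top\sP+\sD^\top\sP\sC)$.

Consider \eqref{problem} with any initial pair $(t,\xi)$ and any control. Set $z=\E[\xi_1]$ and $b=\sD\,\E[u]+\sN z$. Then
\begin{equation}\label{centered}
d\mathring Y=(\sA\mathring Y+\sB\mathring u)\,ds+(\sC\mathring Y+\sD\mathring u+b)\,dW .
\end{equation}
The function $b$ is deterministic, while $\mathring Y$ and $\mathring u$ are centered. So for $t'\in[t,1)$ with $t'>0$, It\^o's formula gives
\begin{equation}\label{square0}
J=\E\big|\sP(t')^{1/2}\mathring Y(t')\big|^2+\big\|\Sigma^{1/2}(\mathring u-K^*\mathring Y)\big\|_{t'}^2+\int_{t'}^1b^\top\sP b\,ds .
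\end{equation}
For $t>0$, let $(Y^t,u^t)$ be the response of $\cC$ to the constant input $1$ on $[t,1]$. Since $\sB k=0$, we have $\E[Y^t]=0$ and $\E[u^t]=k$. Thus $(1,Y^t)$ solves \eqref{problem} for the pair $(t,e_1)$ and the control $u^t$, and its cost is zero. From \eqref{square0}, $\sP\ge0$ and continuity, we conclude that
\begin{equation}\label{null}
\sP(\sD k+\sN)=0\qquad\text{on }(0,1].
\end{equation}
Hence $b^\top\sP b=|\Sigma^{1/2}(\E[u]-kz)|^2$ for every control, and \eqref{square0} becomes
\begin{equation}\label{square}
J=\E\big|\sP(t')^{1/2}\mathring Y(t')\big|^2+\big\|\Sigma^{1/2}(u-K^*\mathring Y-kz)\big\|_{t'}^2 .
\end{equation}
For $t>0$ take $t'=t$. A control is then optimal if and only if
\begin{equation}\label{feedback}
u=K^*\mathring Y+k\,\E[X_1].
\end{equation}
This closed-loop system has bounded coefficients on $[t,1]$, so it has a unique solution.

\medskip
{\it Step 3: Existence at time $0$.}
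Extend $(Y^t,u^t)$ by zero to $[0,t)$. For $0<t<t'$, the difference $u^t-u^{t'}$ is the response to the indicator of $[t,t']$. By \eqref{energy},
$$\|u^t-u^{t'}\|_0^2\le c\int_t^{t'}(1+\tf^2)\,ds .$$
So $u^t$ converges in $\cU[0,1]$, as $t\downarrow0$, to some $u^0$. Let $Y^0$ solve \eqref{circ} on $[0,1]$ with the control $u^0$ and the input $1$. The coefficients of \eqref{circ} are constant, so $Y^t(s)\to Y^0(s)$ in mean square for each $s$. It follows that $\E[Y^0]=0$ and $\sH Y^0(1)=0$, and that $u^0_1=\tf$ and $u^0_2=fX^0_2$.

For deterministic $\xi$, equation \eqref{centered} involves $\xi$ only through $\xi_1$. Hence $J(0,\xi;\xi_1u^0)=0$, and $\xi_1u^0$ is optimal. By \eqref{square} with $t'>0$ arbitrary, every optimal control at $(0,\xi)$ satisfies \eqref{feedback} a.e. on $(0,1)$.

\medskip
{\it Step 4: Uniqueness at time $0$.}
Let $(Y,u)$ be the difference of two solutions of \eqref{problem} and \eqref{feedback}, with the same pair $(0,\xi)$ and with controls in $\cU[0,1]$. Then $u=K^*\mathring Y$. So $\E[u]=0$ and $\E[Y]=0$, and
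$$dY=(\sA+\sB K^*)Y\,ds+(\sC+\sD K^*)Y\,dW\qquad\text{on }(0,1].$$
Let $Y^{(j)}(s)$ be the projection of $Y(s)$ onto $\cH_j$. We know that $Y^{(0)}=0$. If $Y^{(j-1)}=0$, projecting the equation gives $dY^{(j)}=(\sA+\sB K^*)Y^{(j)}ds$. For every $t'\in(0,s)$, the vector $Y^{(j)}(s)$ is then a deterministic linear function of $Y^{(j)}(t')$, and so is $\cF_{t'}$-measurable. By Blumenthal's zero-one law it is constant, and hence zero. By induction $Y=0$, and so $u=0$. This proves (a), and also the optimality and uniqueness assertions in (b) for
$$\Th^*=(0,K^*),\qquad\tTh^*=ke_1^\top .$$

{\it Step 5: The perturbed gains.}
Let $\sP_\e$ solve \eqref{ric} for $\sA,\sB,\sC,\sD,\sH$, and let $K_\e$ be the corresponding gain. In \eqref{problem}, the first rows of $A$ and $B$ vanish and $\hat C=\binom0\sN e_1^\top$. By uniqueness in Theorem \ref{known}, $P_\e=\diag(0,\sP_\e)$ and $\Pi_\e$ is a scalar function times $e_1e_1^\top$. Consequently
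$$\Th_\e=(0,K_\e),\qquad \tTh_\e=k_\e e_1^\top,\qquad k_\e=-(\e\,\Id+\sD^\top\sP_\e\sD)^{-1}\sD^\top\sP_\e\sN .$$
The Riccati vector field is smooth in $(\e,\sP)$ wherever $\e\,\Id+\sD^\top\sP\sD>0$. Continuous dependence on parameters gives $\sP_\e\to\sP$ uniformly on each $[t,1]$ with $t>0$. Therefore $K_\e\to K^*$ and, by \eqref{null}, $k_\e\to k$, uniformly on these intervals. This completes (b).

Comparison with the zero control gives $0\le\sP_\e\le c\,\Id$ on $[0,1]$. The vector $k_\e(s)$ minimizes
$$v\mapsto\e|v|^2+\big|\sP_\e(s)^{1/2}(\sD v+\sN)\big|^2 .$$
Comparison with $v=0$ gives $\e|k_\e|^2\le c$. At the pair $(0,e_1)$ we have $\E[u_\e]=k_\e$. This proves (d).

\medskip
{\it Step 6: All optimal strategies have the prescribed entries.}
Fix $t\in[0,1)$. The optimal state for $(t,e_1)$ is $X=(1,Y^t)$, and $\E[X]=e_1$. We claim that, for $t<s\le1$,
\begin{equation}\label{orth}
\E[X_2(s)^2]>0,\qquad \E[X_2(s)\mathring X_i(s)]=0\quad(i\ne2).
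\end{equation}
First let $t>0$. By Lemma \ref{chaos}, the states of $\cC_1$ and of the further circuit for $\kappa$ lie in $\cH_1\oplus\dots\oplus\cH_q$. In \eqref{chain} we have $y=\kappa>0$, so $\zeta_i(s)$ is a nonzero element of $\cH_i$. Hence
$$X_2(s)=\int_t^s\exp\Big(\int_\sigma^sf\Big)\,\zeta_q(\sigma)\,dW(\sigma)$$
is a nonzero element of $\cH_{q+1}$. By Lemma \ref{chaos} again, $Y^f(s)$ has components only in chaoses of order at least $q+2$. This gives \eqref{orth}. By the It\^o isometry, $\E[X_2(s)^2]$ increases as $t$ decreases. So \eqref{orth} passes to the limit $t=0$.

Let $(\Th,\tTh,v)$ be weak closed-loop optimal on $(t,1)$. For $\xi=0$ the unique optimal state and control vanish, so $v=0$. For $\xi=e_1$ we then get $u^t=\Th\mathring X+\tTh e_1$. Taking the mean of the first component gives $\tTh_{11}=\tf$ a.e. The second component is $fX_2$. Multiplying it by $X_2$, taking the mean and using \eqref{orth} gives $\Th_{22}=f$ a.e. This proves (c).
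\end{proof}

It remains to find one scheme that approximates all continuous functions. For $\tau\ge0$ and $\theta\in\R$, set
$$\psi(\tau)=\frac{16^\tau}{1+256^\tau\cos^2\pi\tau},\qquad y_\theta(\tau)=\int_0^\tau\psi(\sigma)\cos(\theta4^\sigma)\,d\sigma .$$

\begin{lemma}\label{track}
There are absolute constants $c_0,c_1>0$ with the following property. If $g:[0,\infty)\to\R$ is $c_0$-Lipschitz and $g(0)=0$, then $\sup_{\tau\ge0}|y_\theta(\tau)-g(\tau)|\le c_1$ for some $\theta$.
\end{lemma}

\begin{proof}
Let $\tau_j=j+\frac12$ and $m_j=\int_j^{j+1}\psi$, for $j\ge0$. On $[j,j+1]$ we have $2|\tau-\tau_j|\le|\cos\pi\tau|\le\pi|\tau-\tau_j|$. So $\psi(\tau)$ lies between two absolute multiples of $16^j/(1+256^j(\tau-\tau_j)^2)$ on this interval. Hence, with absolute constants,
$$0<m_-\le m_j\le m_+,\qquad\int_j^{j+1}\psi(\tau)|\tau-\tau_j|\,d\tau\le c(j+1)16^{-j}.$$
Let $\Delta_0=[0,4\pi/3]$. For $\theta\in\Delta_0$, the function $\cos(\theta4^\tau)$ is $c4^j$-Lipschitz on $[j,j+1]$. Since $\sum_j(j+1)4^{-j}<\infty$, we obtain
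\begin{equation}\label{sample}
|y_\theta(\tau)-S_j(\theta)|\le c\quad(j\le\tau\le j+1),\qquad\text{where } S_j(\theta)=\sum_{i<j}m_i\cos(\theta4^{\tau_i}).
\end{equation}

We construct nested compact intervals $\Delta_j$ of length $\frac{8\pi}34^{-\tau_j}$. Given $\Delta_j$, let $\theta_j$ be its left endpoint. Put $\iota_j=-1$ if $S_j(\theta_j)>g(j)$, and $\iota_j=1$ otherwise. The interval $4^{\tau_j}\Delta_j$ has length $2\pi+\frac{2\pi}3$, so it contains a closed interval of length $\frac{2\pi}3$ on which $\iota_j\cos\ge\frac12$. Dividing that interval by $4^{\tau_j}$ gives $\Delta_{j+1}$.

Let $\theta\in\bigcap_j\Delta_j$. Then
$$|S_j(\theta)-S_j(\theta_j)|\le\frac{8\pi}3m_+\sum_{i<j}4^{i-j}\le3m_+ .$$
Take $c_0=m_-/2$, and put $d_j=S_j(\theta)-g(j)$. We have $d_0=0$ and $|d_{j+1}-d_j|\le2m_+$. If $d_j>3m_+$, then $\iota_j=-1$ and $d_{j+1}-d_j\le-m_j/2+c_0\le0$. Likewise $d_{j+1}\ge d_j$ if $d_j<-3m_+$. Thus $|d_j|\le5m_+$ for all $j$, and \eqref{sample} finishes the proof.
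\end{proof}

\begin{proposition}\label{universal}
There is a scheme with the following property. For all continuous $f$ and $\delta>0$ on $(0,1]$, some function $F$ realizable with this scheme satisfies $|F-f|<\delta$ on $(0,1]$.
\end{proposition}

\begin{proof}
By a partition of unity, $f$ is within $\delta/2$ of a $C^1$ function on $(0,1]$. So we may assume that $f$ is $C^1$. By Lemma \ref{growth}, choose in turn two functions of the form \eqref{fast} with
$$I_1>c_1/\delta,\qquad I_2>|(fI_1)'|/c_0+1/s .$$
Then $\tau(s)=\int_s^1I_2$ is a $C^1$ diffeomorphism from $(0,1]$ onto $[0,\infty)$. The function $g$ defined by
$$g(\tau(s))=f(s)I_1(s)-f(1)I_1(1)$$
is $c_0$-Lipschitz and vanishes at $0$. With $\theta$ from Lemma \ref{track}, the function
$$F(s)=\frac{f(1)I_1(1)+y_\theta(\tau(s))}{I_1(s)}$$
satisfies $|F-f|\le c_1/I_1<\delta$.

To see that $F$ is realizable, apply Lemma \ref{closure} repeatedly. Since $\dot\tau=-I_2$, the functions $4^\tau$, $\cos\pi\tau$ and $\psi(\tau)$ are realizable. The derivative of $\theta4^\tau$ is $-\theta(\log4)I_24^\tau$, so $\cos(\theta4^\tau)$ is realizable. Finally, the derivative of $y_\theta(\tau(s))$ is $-I_2\psi(\tau)\cos(\theta4^\tau)$. The functions $f$ and $\delta$ affect only numerical entries in these steps, and not the scheme.
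\end{proof}

We now have all the ingredients for the main theorem.

\begin{theorem}\label{main}
There exist integers $n,m$ with the following property. Let $f,\tf,\delta$ be continuous on $(0,1]$, with $\delta>0$ and $\tf\in L^2(0,1)$. Then some Problem {\rm(MF-SLQ)} with state dimension $n$ and control dimension $m$ carries a pair $(F,\tilde F)$ with $|F-f|<\delta$ and $|\tilde F-\tf|<\delta$ on $(0,1]$.

In particular, this problem is uniquely open-loop solvable. For every $t\in[0,1)$ it has a weak closed-loop optimal strategy on $(t,1)$, and every such strategy satisfies
$$|\Th_{22}(s)-f(s)|<\delta(s),\qquad|\tTh_{11}(s)-\tf(s)|<\delta(s),\qquad\text{a.e. }s\in(t,1).$$
\end{theorem}

\begin{proof}
We may assume that $\delta\le1$. Proposition \ref{universal} gives $F$ and $\tilde F$ with a fixed scheme, and $\tilde F\in L^2(0,1)$. Apply Proposition \ref{assembly}.
\end{proof}

\begin{corollary}\label{slow}
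Let $n,m$ be as in Theorem \ref{main}, and let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(\e)\to0$ as $\e\downarrow0$. There is a Problem {\rm(MF-SLQ)} of these dimensions, with properties {\rm(a)} and {\rm(b)} of Definition \ref{carry}, such that at the initial pair $(0,e_1)$
$$\|u_\e-u^*\|_0\ge\omega(\e),\qquad\|\tTh_\e-\tTh^*\|_{L^2(0,1/2)}\ge\omega(\e)$$
for all sufficiently small $\e$. Moreover, $\E\int_0^1|u^*|^pds=\infty$ for every $p>2$.
\end{corollary}

\begin{proof}
Put $\omega_1(\e)=\omega(\e)+1/|\log\e|$. Choose $1>\e_1>\e_2>\cdots\to0$ with $\omega_1^2\le2^{-j}$ on $(0,\e_j]$. Let $\tf$ be a sum of continuous bumps, the $j$th being supported in $(\e_{j+2}^3,\e_{j+1}^3)$ and having squared $L^2$ norm $2^{-j}$. Then $\tf$ is continuous on $(0,1]$ and square-integrable, and $\|\tf\|_{L^2(0,\e^3)}\ge\omega_1(\e)$ for $\e\le\e_1$.

Apply Theorem \ref{main} with $\delta=1$ and any $f$. Then
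\begin{equation}\label{tail}
\|\tilde F\|_{L^2(0,\e^3)}\ge\omega(\e)+1/|\log\e|-\e^{3/2}.
\end{equation}
Now use \eqref{lower} for $\tilde F$, with $\tau=\e^3$. Both lower bounds follow, since $\e^{3/2}+c\e\le1/|\log\e|$ for small $\e$. If $u_1^*=\tilde F$ belonged to $L^p$ for some $p>2$, H\"older's inequality would bound the left side of \eqref{tail} by a constant times a positive power of $\e$. This is impossible.
\end{proof}

\section{An Example with Rational Coefficients}

In Section 4, the target functions are encoded in the digits of finitely many real parameters. We now show that an effective error bound is impossible even when all entries of the matrices are rational.

Use the variable $x=1/s-1\in[0,\infty)$. A function of $x$, or a sequence, is {\it tower-bounded} if its absolute value is bounded by some finite iterate of the exponential function. Let $\mathscr E$ be the smallest ring of functions of $x$ that contains $\mathbb Q$ and has the following two properties:
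\begin{itemize}
\item if $g\in\mathscr E$ and $g\ge1$, then $1/g\in\mathscr E$;
\item if $g\in\mathscr E$ and $\varphi(x)=\int_0^xg$, then $\varphi,e^\varphi,\cos\varphi,\sin\varphi\in\mathscr E$.
\end{itemize}
By induction, every $g\in\mathscr E$ is smooth and tower-bounded, with $g(0)\in\mathbb Q$ and $g'\in\mathscr E$. It is also a computable function, because these operations preserve computability \cite[Chapter 0]{PR}.

The rational attenuators are
$$\kappa_0(s)=s^2,\qquad\kappa_{j+1}(s)=\exp\Big(-2\int_s^1\frac{d\sigma}{\kappa_j(\sigma)}\Big).$$
We write $T_j(x)=1/\kappa_j(s)$.

\begin{lemma}\label{towers}
Each $\kappa_j$ is realizable with a bounded rational circuit. The functions $T_j$ belong to $\mathscr E$, are nondecreasing in $x$ and in $j$, and satisfy $T_j(0)=1$ and $|(1/T_j)'|\le2$. Every tower-bounded function is dominated by some $T_j$ for large $x$.
\end{lemma}

\begin{proof}
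We have $\kappa_j(1)=1$. Suppose that $0<\dot\kappa_j\le2$, which is true for $j=0$. Then
$$\frac d{ds}\log\frac{\kappa_{j+1}}{\kappa_j}=\frac{2-\dot\kappa_j}{\kappa_j}\ge0 .$$
So $\kappa_{j+1}\le\kappa_j$ and $\dot\kappa_{j+1}=2\kappa_{j+1}/\kappa_j\in(0,2]$. Lemma \ref{bounded}(i) and (ii) now give the bounded circuits by induction, and all their entries are rational. Also $|(1/T_j)'|=s^2\dot\kappa_j\le2$. Finally,
$$T_0=(1+x)^2,\qquad T_{j+1}(x)=\exp\Big(2\int_0^x\frac{T_j(y)}{(1+y)^2}\,dy\Big).$$
Thus $T_j\in\mathscr E$ and $T_1=e^{2x}$. For $x\ge1$ we have $\log T_{j+1}(x)\ge2(1+x)^{-2}T_j(x-1)$. By induction, for every $\lambda>0$, $T_{j+1}(x)$ eventually exceeds the $j$th iterated exponential of $\lambda x$.
\end{proof}

\begin{lemma}\label{ratcarry}
Let $f,\tf$ belong to $\mathscr E$ as functions of $x$, and let $\int_0^1\tf^2ds<\infty$. Then some Problem {\rm(MF-SLQ)} with rational matrices carries $(f,\tf)$.
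\end{lemma}

\begin{proof}
The function $dx/ds=-s^{-2}$ has a rational circuit. So the proof of Lemma \ref{closure} gives a circuit for each element of $\mathscr E$. It is rational, because the vectors $G(1)$ that occur have entries $0$ or $1$.

In each of (R1)--(R4), the entries of the new gains are polynomials in the entries of the old gains and of the functions being realized. All these functions are tower-bounded in $x$, and hence so are the gains. In Step 1 of the proof of Proposition \ref{assembly}, we can therefore take the majorant $a$ to be an iterated exponential of $1/s$. The weight \eqref{weight} is then tower-bounded. By Lemma \ref{towers}, \eqref{kappa} holds with $\kappa=\kappa_j$ for some $j$. With this choice, all the matrices in \eqref{problem} are rational.
\end{proof}

For instance, the choice $f=T_j$ extends Example \ref{ex1} to towers of exponentials of any height, with rational coefficients.

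Next we encode a computation in an element of $\mathscr E$. We use the following theorem of Mazzanti \cite{Maz}; see also Marchenkov \cite{Mar}. {\it Every Kalm\'ar elementary function on $\N=\{0,1,\dots\}$ is a composition of constants, projections and the functions}
\begin{equation}\label{basis}
a+b,\qquad ab,\qquad\max(a-b,0),\qquad\lfloor a/b\rfloor,\qquad2^a ,
\end{equation}
{\it where $\lfloor a/0\rfloor=0$.}

\begin{lemma}\label{interp}
For every Kalm\'ar elementary sequence $(h_\ell)_{\ell\in\N}$, there is $g\in\mathscr E$ with $|g(\ell\pi)-h_\ell|\le e^{-\ell}$ for all large $\ell$.
\end{lemma}

\begin{proof}
Call a real sequence $(a_\ell)$ {\it representable} if for every $j$ there is $g\in\mathscr E$ with $|g(\ell\pi)-a_\ell|\le1/T_j(\ell\pi)$ for all large $\ell$. Representable sequences are tower-bounded. We may require $g(0)=0$, by starting with a better approximation and subtracting $g(0)/T_i$ with $i$ large.

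If $g\in\mathscr E$ and $g(0)=0$, then $\mathscr E$ contains
$$e^g,\quad\cos g,\quad\sin g,\quad\frac1{1+g^2},\quad\arctan g=\int_0^x\frac{g'}{1+g^2},\quad\log(1+g^2)=\int_0^x\frac{2gg'}{1+g^2}.$$
These six operations, as well as addition and multiplication, have tower-bounded Lipschitz constants within distance $1$ of a tower-bounded sequence. By Lemma \ref{towers}, they preserve representability.

Write $y^\dagger=1/y$ for $y\ne0$, and $0^\dagger=0$. If $a$ is representable and $a^\dagger$ is tower-bounded, then $a^\dagger$ is representable. Indeed, with $T=T_i(\ell\pi)$ and $i$ arbitrary,
$$\Big|\frac{T^2a_\ell}{1+T^2a_\ell^2}-a_\ell^\dagger\Big|\le T^{-2}|a_\ell^\dagger|^3,$$
and the fraction on the left defines a representable sequence. In particular, the constants $\pi=4\arctan1$, $1/\pi$ and $\log2$ are representable, and so is the sequence $\ell=(\ell\pi)/\pi$.

Let $a,b$ be representable sequences with values in $\N$. Then $a+b$, $ab$ and $2^a=e^{a\log2}$ are representable. Put $y=(a+\frac12)b^\dagger$. Where $b=0$ we have $\sin\pi y=0$, and elsewhere $|\sin\pi y|\ge1/b$. Hence
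$$\lfloor a/b\rfloor=bb^\dagger\Big[y-\frac12+\frac1\pi\arctan\big(\cos\pi y\,(\sin\pi y)^\dagger\big)\Big]$$
is representable. So is $\max(a-b,0)=(a-b)dd^\dagger$, where $d=\lfloor a/(b+1)\rfloor$. By \eqref{basis}, every elementary sequence is representable. Since $T_1(\ell\pi)\ge e^\ell$, the lemma follows.
\end{proof}

\begin{theorem}\label{rational}
There is a Problem {\rm(MF-SLQ)} with rational matrices and with properties {\rm(a)} and {\rm(b)} of Definition \ref{carry} such that the following hold at the initial pair $(0,e_1)$.
\begin{enumerate}[\rm(i)]
\item The first component $u_1^*$ of the optimal control is deterministic, and $\int_0^1|u_1^*(s)|^2ds$ is not a computable real number. In particular, no algorithm produces, for each $j\ge1$, a rational step function within $1/j$ of $u_1^*$ in $L^2(0,1)$.
\item No computable sequence of positive rationals $\e_j$ satisfies $\|u_{\e_j}-u^*\|_0\le1/j$ for all $j\ge1$.
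\end{enumerate}
\end{theorem}

\begin{proof}
Fix a standard numbering of Turing machines. Let $h_\ell=\mu$ if $\ell=2^\mu(2i+1)$ with $\mu\ge1$ and machine $\mu$, on empty input, halts at exactly step $i$. Let $h_\ell=0$ otherwise. This sequence is Kalm\'ar elementary, and $h_\ell\le\ell$. It takes each positive value at most once, and the set of its values is undecidable. In particular, the numbers $b_\ell=h_\ell/(1+h_\ell^2)$ satisfy $\sum_\ell b_\ell^2<\infty$.

Take $g$ from Lemma \ref{interp}, and put $\chi=g/(1+g^2)$, so that $|\chi|\le\frac12$. Choose $T=T_j$ with $j\ge1$ such that $T(x)\ge e^x\max_{|y-x|\le1}|\chi'(y)|$ for large $x$. Define
$$p(x)=\frac{T(x)}{1+T(x)^4\sin^2x},\qquad\tf(s)=(1+x)\,p(x)\chi(x).$$
Then $\tf\in\mathscr E$ as a function of $x$, and
\begin{equation}\label{change}
\int_0^\tau\tf^2\,ds=\int_{1/\tau-1}^\infty p^2\chi^2\,dx,\qquad 0<\tau\le1 .
\end{equation}

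For $\ell\ge1$, let $d_\ell=1/T(\ell\pi)\le1$ and $\Delta_\ell=\{x:|x-\ell\pi|\le d_\ell/4\}$. Since $1/T$ is $2$-Lipschitz, we have $d_\ell/2\le1/T\le3d_\ell/2$ on $\Delta_\ell$. The substitution $x-\ell\pi=d_\ell^2y$ shows that $\int_{\Delta_\ell}p^2dx$ lies between two positive absolute constants. If $d_\ell/4<|x-\ell\pi|\le\pi/2$, then
$$1/T(x)\le6|x-\ell\pi|\le3\pi|\sin x|,\qquad\text{and so}\qquad p(x)\le9\pi^2/T(x)\le9\pi^2e^{-2x}.$$
By the choice of $g$ and $T$, we also have $|\chi-b_\ell|\le2e^{-\ell}$ on $\Delta_\ell$ for large $\ell$. These estimates and \eqref{change} give $\tf\in L^2(0,1)$. By Lemma \ref{ratcarry}, some rational problem carries $(0,\tf)$. We show that it satisfies (i) and (ii).

If $h_\ell=\mu\ge1$ and $\ell$ is large, then $\chi\ge1/(2\mu)-2e^{-\ell}\ge1/(4\mu)$ on $\Delta_\ell$. By \eqref{change}, there are therefore an integer $\ell_0$ and a rational $c_2>0$ such that
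\begin{equation}\label{spike}
\|\tf\|_{L^2(0,1/\ell)}\ge c_2/\mu\qquad\text{whenever }\ell\ge\ell_0\text{ and }h_\ell=\mu\ge1 .
\end{equation}
It follows that no computable sequence of positive integers $\lambda_j$ satisfies
\begin{equation}\label{modulus}
\|\tf\|_{L^2(0,1/\lambda_j)}\le1/j,\qquad j\ge1 .
\end{equation}
Indeed, suppose there were one. Given $\mu\ge1$, take $j>\mu/c_2$. By \eqref{spike}, any $\ell$ with $h_\ell=\mu$ would satisfy $\ell<\max(\ell_0,\lambda_j)$. A finite search would then decide whether machine $\mu$ halts.

For (i), recall that $u_1^*=\tf$. The numbers $\int_{1/\ell}^1\tf^2ds$ are computable uniformly in $\ell$. If $\int_0^1\tf^2ds$ were computable, we could search for an $\ell$ at which the difference is less than $1/j^2$. This would give \eqref{modulus}. The last assertion in (i) follows because the norm of a rational step function is computable.

For (ii), suppose that such a sequence exists, and take the constant $c$ in \eqref{lower} to be an integer. Then
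$$\|\tf\|_{L^2(0,\tau)}\le\frac1{2j}+c\sqrt{\tau/\e_{2j}}.$$
So $\lambda_j=\lceil4c^2j^2/\e_{2j}\rceil$ would satisfy \eqref{modulus}, a contradiction.
\end{proof}

\end{document}
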